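# What a Bounded Number of Clamps Can Recover: The Bethe Approximation for Attractive Models on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Weller and Jebara (2014a) proved that clamping a variable of an attractive binary pairwise model never worsens the Bethe lower bound on the partition function $Z$. They observed that very few clamps can remove most of the error. We determine when this happens on sparse graphs with independent edges, for bounded potentials and for fields of arbitrary sign that are fixed before the graph is drawn.

For large $n$, the fraction of $Z$ recovered by boundedly many clamps is at least the probability that the number of ones falls in boundedly many well-placed windows of width $\sqrt n$. For homogeneous ensembles such as Erdős–Rényi graphs, the two quantities are asymptotically equal. Neither statement needs high temperature, uniqueness of the phase, or a perturbation of the model.

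In particular, after a small random constant is added to all fields, clamping a number of variables independent of $n$ gives $Z$ to relative error $\epsilon$, with probability $1-\epsilon$. At fixed accuracy, this yields polynomial-time algorithms for $Z$, for all singleton marginals, and for sampling.

## 1 Introduction

Approximating the partition function of an attractive binary pairwise model with fields of mixed sign is as hard as #BIS (Goldberg and Jerrum, 2007). Its Bethe approximation $Z_B$ is tractable (Weller and Jebara, 2014b) and is a lower bound (Ruozzi, 2012). Weller and Jebara (2014a) showed that this bound can only improve when a variable is clamped and the resulting estimates are summed. Their argument reaches $Z$ once every cycle is broken, which on a supercritical random graph takes $\Omega(n)$ clamps. Yet in their experiments on random graphs, one clamp was often enough to give a large improvement.

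We explain this gap by identifying how much of $Z$ a bounded number of clamps can recover. The answer depends only on the distribution of $S=\sum_iX_i$. For sparse homogeneous random graphs with bounded potentials, we prove, in a sense made precise in Theorem 3, that

$$\text{fraction of $Z$ recovered by $O(1)$ clamps}\;=\;\text{mass of $S$ on $O(1)$ windows of width $\sqrt n$}.$$

Thus any bounded number of competing phases is harmless, provided each has fluctuations of ordinary size. Mass that is spread more widely, as one expects at a critical point, cannot be recovered by any bounded choice of variables.

Definitions and the main theorem are in §2. In §3 we prove the upper bound on what clamping recovers, using double covers. In §4 we prove the matching lower bound, which does not require homogeneity. We show that narrow peaks of $S$ come from isolated phases, and that the Bethe approximation is nearly exact on such a phase once short cycles are clamped. Consequences for inference are given in §5.

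### 1.1 Related work

For the ferromagnetic Ising model in a uniform field, Dembo and Montanari (2010) established the Bethe formula for $\log Z$ up to $o(n)$ on locally tree-like graphs. Coja-Oghlan et al. (2026) found the fluctuations of $\log Z$ for that model on Erdős–Rényi graphs. For random fields, Ferrari et al. (2013) derived loop corrections by non-rigorous methods. Our bounds concern $Z$ itself on individual instances, with fields of any signs.

Helmuth et al. (2021) gave polynomial-time approximation and sampling on sparse random graphs when the fields are Gaussian with large variance. The best general algorithm we know of takes time $\exp(\widetilde O(n^{1/3}))$ (Liu and Yin, 2026).

We use several existing ideas:

- Swapping clusters between two samples appears in Chayes et al. (1998) and Sheffield (2005).
- Double covers were related to the Bethe error by Ruozzi (2012) and Vontobel (2025).
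- Revealing random variables to remove correlations goes back to Montanari (2008).
- Our soft clamping is a variant of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).
- Dong and Jain (2026) follow a Bethe-type functional under conditioning, for permanents.
- Lemma 5 is in the spirit of the tree-graph bounds of Aizenman and Newman (1984).

## 2 Preliminaries

A model on a graph $G$ with vertices $\{1,\dots,n\}$ gives $x\in\{0,1\}^n$ the weight

$$w(x)=\exp\Big(\sum_i\theta_ix_i+\sum_{ij\in G}\phi_{ij}(x_i,x_j)\Big).$$

Write $Z=\sum_xw(x)$, $\mu=w/Z$ and $S(x)=\sum_ix_i$. The model is *attractive* if every edge has $W_{ij}=\phi_{ij}(0,0)+\phi_{ij}(1,1)-\phi_{ij}(0,1)-\phi_{ij}(1,0)\ge0$. We regard the tables $\phi_{ij}$ as part of $G$.

**Definition 1.** Fix $d,B\ge1$. A *sparse attractive ensemble* has fixed fields $\theta_i\in[-B,B]$. Independently for each pair $ij$, the pair is an edge with probability at most $d/n$, and then receives a possibly random attractive table with entries in $[0,B]$. These laws may vary between pairs. The ensemble is *homogeneous* if $\mathbb E[W_{ij}\mathbf 1\{ij\in G\}]\ge1/(dn)$ for every pair.

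Bounded random fields that are independent of $G$ are covered by conditioning. In particular, Definition 1 includes the attractive Erdős–Rényi models of Weller and Jebara (2014a) at fixed average degree.

For a given $G$, rewrite $\log w(x)=\text{const}+\sum_i\tilde\theta_ix_i+\sum_{ij}W_{ij}x_ix_j$. Then $\log Z_B=\max_{q\in[0,1]^n}\mathcal G(q)$, where

$$\mathcal G(q)=\text{const}+\sum_i\big[\tilde\theta_iq_i+H(q_i)\big]+\sum_{ij\in G}\max_\tau\big[W_{ij}\tau(1,1)-I(\tau)\big].$$

Here $H$ is binary entropy, $I$ is mutual information, and $\tau$ ranges over laws on $\{0,1\}^2$ with means $q_i,q_j$. Fix $i$, and put $\alpha_j=e^{W_{ij}}-1$ and $T_j(z)=(1+\alpha_j)z/(1+\alpha_jz)$. The derivative formula of Welling and Teh (2001) can be written

$$\partial_i\mathcal G=\tilde\theta_i-\log\frac{q_i}{1-q_i}+\sum_{j\sim i}\log(1+\alpha_jz_j),\qquad\text{where }(1-q_i)z_j+q_iT_j(z_j)=q_j.\tag{1}$$

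We use three published facts about attractive models.

- **(F1)** $Z_B\le Z_B|_{X_i=0}+Z_B|_{X_i=1}$ (Weller and Jebara, 2014a, Theorem 5).
- **(F2)** $Z_B\le Z$ (Ruozzi, 2012).
- **(F3)** $\log Z_B$ can be computed deterministically to additive error $\epsilon$, in time polynomial in $n$, $1/\epsilon$ and $\max W_{ij}$ (Weller and Jebara, 2014b).

Throughout, $n$ is sufficiently large. Constants may depend on $d$, $B$ and previously chosen constants, but not on $n$ or otherwise on the ensemble. A quantity is *negligible* if it is at most $\exp(-n^c)$ for a constant $c>0$. By Markov's inequality, a nonnegative variable with negligible mean is negligible except with negligible probability.

### 2.1 Clamping and the main result

For a set $F$ of variables, let

$$Z_B^F=\sum_{x_F}Z_B|_{x_F},\qquad\rho(x)=\frac{Z_B|_{x_F}}{Z|_{x_F}}.$$

Then $Z_B^F/Z=\mathbb E_\mu\,\rho$, and $\rho\le1$ by (F2).

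**Definition 2.** Let $R_k=\max_{|F|\le k}Z_B^F/Z$. Let $M_r$ be the largest $\mu$-probability that $S$ lies in a union of $r$ intervals of length $\sqrt n$. The *standard clamp set* $F(L,m)$ consists of all vertices on cycles of length at most $L$, together with $m$ independent uniformly random vertices.

**Theorem 3.** *Fix $d,B\ge1$ and $\epsilon>0$.*

*(a) For every $r$ there are $L,m,k$ such that, in every sparse attractive ensemble with $n$ large, with probability at least $1-\epsilon$ the set $F=F(L,m)$ has size at most $k$ and*
$$R_k\ \ge\ Z_B^F/Z\ \ge\ M_r-\epsilon.$$

*(b) For every $k$ there is $r$ such that, in every homogeneous sparse attractive ensemble with $n$ large, with probability at least $1-\epsilon$,*
$$R_k\le M_r+\epsilon.$$

### 2.2 Two samples and their clusters

For configurations $x,x'$, let $\mathcal D=\{i:x_i\ne x_i'\}$, and call $x_i-x'_i$ the *orientation* of $i\in\mathcal D$. Form a graph $\omega$ on all $n$ vertices as follows. Each edge of $G$ whose ends lie in $\mathcal D$ with equal orientations is kept independently with probability $1-e^{-W_{ij}}$. All other edges are discarded.

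The components of $\omega$ are *clusters*, and $C(i)$ is the cluster of $i$. To *swap* a cluster is to exchange $x$ and $x'$ on it. Define

$$Y=\frac1n\sum_C|C|^2,\qquad N_\ell=\frac1n\,\#\{\text{directed self-avoiding paths in $\omega$ with $\ell$ edges}\}\quad(\ell\ge1).$$

Let $\bar N_\ell(x,x')$ be the mean of $N_\ell$ given $G,x,x'$. It is symmetric in $x,x'$, and cannot increase when edges of $G$ are deleted.

**Lemma 4.** *Let $x,x'$ be independent samples from an attractive model. Given $x+x'$ and $\omega$, the clusters in $\mathcal D$ have independent uniform orientations.*

*Proof.* In the joint weight of $(x,x',\omega)$, the fields and the edges with an end outside $\mathcal D$ contribute a function of $x+x'$. A discarded edge inside $\mathcal D$ contributes $e^{\phi(0,1)+\phi(1,0)}$, whatever the orientations. A kept edge contributes $e^{\phi(0,0)+\phi(1,1)}-e^{\phi(0,1)+\phi(1,0)}$ and requires equal orientations. □

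Writing $S'=S(x')$, it follows that $S-S'=\sum_{C\subseteq\mathcal D}\pm|C|$ with independent signs.

Suppose $F$ contains $m$ independent uniform vertices, $x\sim\mu$, and $x'\sim\mu(\cdot\mid x_F)$. These $m$ vertices estimate $S$ with mean squared error at most $n^2/4m$. Hence $\mathbb E(S-S')^2\le n^2/2m$, and for any constant $\gamma>0$,

$$\mathbb P\big(\max_C|C|>\gamma n\big)\le\frac1{2m\gamma^2}.\tag{2}$$

### 2.3 Deleting edges

Set $\lambda=2de^{10B+4}$ and $\eta=1/(8\lambda)$. When an edge is deleted, the coins that decide its membership in $\omega$ are deleted with it.

Let $\mathbb Q$ be a measure of mass at most one on pairs $(G,\xi)$, where $\xi$ includes $x,x'$. Suppose it has density $\pi$ with respect to the product of the ensemble and a fixed measure on $\xi$. Call $\mathbb Q$ *tolerant* if

$$\pi(G,\xi)\le e^{10B+4}\,\pi(G-e,\xi)$$

for every edge $e$ with no clamped end. In our uses, such deletions do not change the clamped set. Independence of the edges then gives, for any set $A$ of pairs and any $g\ge0$,

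$$\mathbb Q\big[\mathbf 1\{A\subseteq G,\text{ with no clamped end}\}\,g(G-A,\xi)\big]\le(\lambda/n)^{|A|}\,\mathbb Q[g].\tag{3}$$

Deleting an edge changes every probability under $\mu$, or under a conditioned version of $\mu$, by a factor in $[e^{-B},e^B]$. So the law of $G$ together with two independent samples is tolerant.

**Lemma 5.** *For each $\ell$ there is $K=K(\ell)$ such that, for every tolerant $\mathbb Q$:*

*(i) $\mathbb Q\big[\mathbf 1\{N_\ell\le4\eta\}\frac1n\sum_i|C(i)|^p\big]=O(1)$ for each fixed positive integer $p$;*

*(ii) $\mathbb Q(N_\ell\le4\eta,\ Y>K)$ is negligible.*

The proof is in the Appendix.

## 3 Upper Bound on What Clamping Can Recover

Let $\mathrm{cy}(\omega)$ be the cycle rank of $\omega$, that is, the number of edges outside a spanning forest.

**Lemma 6.** *For two independent samples from any attractive model, $(Z_B/Z)^2\le\mathbb E\,2^{-\mathrm{cy}(\omega)}$.*

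*Proof.* Form a double cover $\tilde G$ by crossing each edge independently with probability $1/2$. Using the same $q$ on both sheets and then (F2) gives $Z_B^2\le Z_B(\tilde G)\le Z(\tilde G)$.

Expand $Z(\tilde G)$ as in Lemma 4. The weights are unchanged, except that a kept crossed edge requires opposite orientations. If every cycle of $\omega$ has an even number of crossed edges, there are as many valid orientations as before. Otherwise there are none. The first case has probability $2^{-\mathrm{cy}(\omega)}$. □

**Lemma 7.** *For each $\delta>0$ there is $K$ such that, in a homogeneous ensemble, $\mathbb E[2^{-\mathrm{cy}(\omega)}\mathbf 1\{Y>K\}]\le\delta$. The expectation includes $G$.*

*Proof.* Choose $s$ with $2^{-s}\le\delta/3$. Let $P$ be a directed path with $\ell\ge2$ edges, and let $e$ join its ends. If $P\subseteq\omega$, its ends have equal orientations. Inserting $e$ and using homogeneity gives a constant $c>0$ with

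$$\mathbb P(P\cup e\subseteq\omega,\ \mathrm{cy}\le s+1)\ge\frac cn\,\mathbb P(P\subseteq\omega,\ e\notin G,\ \mathrm{cy}\le s).$$

A graph of cycle rank at most $s+1$ has at most $2^{s+1}$ cycles. Each cycle of length $\ell+1$ arises from $2(\ell+1)$ choices of $P$. Also, $G$ has $O(1)$ cycles of any fixed length on average. Summing over $P$ therefore gives, for any fixed $\ell_2$,

$$\mathbb E\Big[\mathbf 1\{\mathrm{cy}\le s\}\sum_{\ell=2}^{\ell_2}\frac{N_\ell}{\ell+1}\Big]\le\frac{2^{s+2}}c+o(1).$$

The harmonic series diverges. So for large $\ell_2$, the event that $\mathrm{cy}\le s$ and $N_\ell>4\eta$ for all $2\le\ell\le\ell_2$ has probability at most $\delta/3$. If instead some such $N_\ell$ is at most $4\eta$, apply Lemma 5(ii). □

*Proof of Theorem 3(b).* Use Lemma 7 with $\delta=\epsilon^54^{-k}$. With probability at least $1-\epsilon$, the expectation there, conditional on $G$, is at most $\epsilon^44^{-k}$. Fix such a $G$ and any $F$ with $|F|\le k$.

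The values $x_F$ with $\mu(x_F)<\epsilon2^{-k}$ have total mass at most $\epsilon$. For any other value, take two samples from $\mu'=\mu(\cdot\mid x_F)$. Their law is at most $4^k/\epsilon^2$ times $\mu^{\otimes2}$. Put $u=\lceil\sqrt K/\epsilon\rceil$. Lemmas 6 and 4 and Chebyshev's inequality give

$$\rho^2\le\mathbb P(Y\le K)+\epsilon^2\le\mathbb P(|S-S'|\le u\sqrt n)+2\epsilon^2.$$

Let $J=\{s:\mu'(|S-s|\le u\sqrt n)\ge\epsilon^2\}$. The last probability is at most $\mu'(S\in J)^2+2\epsilon^2$. Hence $\rho\le\mu'(S\in J)+2\epsilon$.

A maximal subset of $J$ with spacing greater than $2u\sqrt n$ has at most $\epsilon^{-2}$ points. So $J$ is covered by at most $4u/\epsilon^2$ intervals of length $\sqrt n$. Averaging over $x_F$ gives $Z_B^F/Z\le M_r+3\epsilon$, with $r=\lceil2^{k+2}u/\epsilon^2\rceil$. Now rescale $\epsilon$. □

## 4 Lower Bound on What Clamping Can Recover

The main step is the following result. It shows that clamping recovers the weight of configurations that have few locally long disagreement paths with another sample.

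**Theorem 8.** *Fix $\ell$ and $\delta>0$. For all sufficiently large constants $L,m$, every sparse attractive ensemble with $n$ large satisfies*

$$\mathbb E\big[\mathbf 1\{\bar N_\ell(x^0,x)\le\eta\}\,(1-\rho(x))\big]\le\delta,$$

*where $F=F(L,m)$ and $x^0,x$ are independent samples from $\mu$.*

We first record some properties of the graph. Let $\Lambda_v$ count the directed self-avoiding paths of $G$ that contain $v$ and have between $1$ and $\ell$ edges. Call $G$ *$(\ell,\Gamma)$-typical* if:

- $\sum_v\Lambda_v^2\le\Gamma n$;
- all degrees are at most $\log n$;
- at most $\log n$ vertices lie on cycles of length at most $\sqrt{\log\log n}$.

Each fixed connected graph has $O(n)$ copies in $G$ on average, so $\mathbb E\sum_v\Lambda_v^2=O(n)$. First moment bounds thus show that typicality fails with probability $O(1/\Gamma)+o(1)$. For typical $G$ and $\ell'\le\ell$, we have three facts.

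**(T1)** By Cauchy–Schwarz, at most $\sqrt{\Gamma ns}$ of these paths meet any given $s$ vertices. So changing $s$ coordinates, or deleting $s$ edges, changes $\bar N_{\ell'}$ by at most $\sqrt{\Gamma s/n}$.

**(T2)** Given $x,x'$, we have $|N_{\ell'}-\bar N_{\ell'}|\le\eta/2$ except with negligible probability. This is McDiarmid's inequality for the edge coins, whose squared influences sum to at most $\Gamma(\log n)/n$.

**(T3)** Let $U$ be a union of clusters, and suppose the other clusters in $\mathcal D$ satisfy $\sum|C|^2\le Jn$. Then

$$\sum_{\ell'\le\ell}N_{\ell'}\le J+\sqrt{\Gamma(|U|+\log n)/n}.$$

Indeed, paths that avoid $U$ and all cycles of length at most $2\ell$ are determined by their ends, and (T1) counts the rest.

### 4.1 Narrow peaks imply few long paths

**Lemma 9.** *For every $r,\epsilon$ there are $\ell_0$ and $a_0>0$ such that, with probability at least $1-\epsilon$ over $G$, the set*

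$$\mathcal K=\big\{x:\ \mu\{x':\bar N_\ell(x,x')\le\eta\}\ge a_0\text{ for some }\ell\le\ell_0\big\}$$

*has mass at least $M_r-3\epsilon$.*

*Proof.* Put $\beta=\epsilon/r$. Let $F_0$ consist of $m_0$ uniform vertices, with $m_0$ chosen below. Draw $x\sim\mu$ and $x'\sim\mu(\cdot\mid x_{F_0})$. We first bound the probability of the event

$$\mathcal B=\big\{|S-S'|\le\sqrt n,\text{ and }\bar N_\ell(x,x')>\eta\text{ for all }\ell\le\ell_0\big\}.$$

The Kolmogorov–Rogozin inequality (Rogozin, 1961) implies that, for independent signs and positive numbers $b_j$ and $z$,

$$\mathbb P\Big(\Big|\sum_j\pm b_j\Big|\le z\Big)\le A_0\,z\Big(\sum_j\min(b_j,z)^2\Big)^{-1/2},$$

where $A_0$ is absolute. Choose $J$ with $A_0/\sqrt J\le\epsilon\beta/6$. By Lemma 4, outside an event of probability $\epsilon\beta/6$, the inequality $|S-S'|\le\sqrt n$ implies

$$\sum_{C\subseteq\mathcal D}\min(|C|,\sqrt n)^2\le Jn.$$

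In that case at most $J$ clusters exceed $\sqrt n$.

Set $\ell_0=\lceil2(J+1)/\eta\rceil$. Choose $\Gamma$ so that $G$ is $(\ell_0,\Gamma)$-typical with probability at least $1-\epsilon$, and fix such a $G$. By (2), for large $m_0$ all clusters have size at most $n/(2J\Gamma)$, outside another event of probability $\epsilon\beta/6$.

Now (T3), with $U$ the union of the clusters exceeding $\sqrt n$, gives $\sum_{\ell\le\ell_0}N_\ell\le J+1$. So some $N_\ell\le\eta/2$. With (T2), we conclude that $\mathbb P(\mathcal B)\le\epsilon\beta/2$.

Each of the following fails with probability at most $\epsilon$ over $(x,F_0)$:

- if $S(x)$ lies in the intervals defining $M_r$, then $\mathbb P(|S-S'|\le\sqrt n\mid x,F_0)\ge\beta$;
- $\mathbb P(\mathcal B\mid x,F_0)\le\beta/2$;
- $\mu(x_{F_0})\ge\epsilon2^{-m_0}$.

For the first, note that the intervals of conditional mass below $\beta$ have total conditional mass at most $r\beta$. If all three hold and $S(x)$ lies in one of the intervals, then $x\in\mathcal K$ with $a_0=\epsilon2^{-m_0}\beta/(2\ell_0)$. □

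*Proof of Theorem 3(a), assuming Theorem 8.* Apply Theorem 8 to every $\ell\le\ell_0$, with $\delta=a_0\epsilon^2/\ell_0$. Summing gives $\mathbb E[\mathbf 1_{\mathcal K}(x)(1-\rho(x))]\le\epsilon^2$. So with probability at least $1-2\epsilon$,

$$Z_B^F/Z\ge\mu(\mathcal K)-\epsilon\ge M_r-4\epsilon.$$

Also $\mathbb E|F|\le m+\sum_{s\le L}d^s$. Apply Markov's inequality to $|F|$ and rescale $\epsilon$. □

### 4.2 Few long paths imply an isolated phase

We now prove Theorem 8. Fix $\ell,\delta$, and set

$$K=K(\ell),\qquad\ell_1=\max\big(\ell,\lceil(1000K+1)/\eta\rceil\big),\qquad a=\delta/4.$$

Choose $\Gamma$ so that $G$ is $(\ell_1,\Gamma)$-typical with probability at least $1-\delta/4$. Given $G$ and $x^0$, define

$$f(x)=\bar N_\ell(x^0,x),\qquad\mathcal P=\{f\le2\eta\},\qquad\partial\mathcal P=\{\tfrac32\eta<f\le3\eta\}.$$

Put $\gamma=\eta^2/(4\Gamma)$. For typical $G$, (T1) gives

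$$\text{if $x\in\mathcal P$ and $\tilde x\notin\mathcal P$ differ in at most $\gamma n$ places, then both lie in }\partial\mathcal P.\tag{4}$$

Say that $(G,x^0)$ *defines a phase* if $G$ is typical, $\mu(\mathcal P)\ge a$, and:

- **(P1)** $\mu(\partial\mathcal P)$ is negligible;
- **(P2)** for independent samples from $\mu$, the event $\{x,x'\in\mathcal P,\ Y>K\}$ has negligible probability.

The exponents in (P1) and (P2) are fixed by the next proof.

**Lemma 10.** *Except with negligible probability, if $G$ is typical and $\mu(f\le\eta)\ge a$, then $(G,x^0)$ defines a phase.*

*Proof.* Work on the event that $G$ is typical. We claim that for independent samples $u,v,z$, except with negligible probability,

$$\bar N_\ell(u,v)\le3\eta\quad\Longrightarrow\quad Y(u,v)\le K\ \text{ and }\ |\bar N_\ell(u,z)-\bar N_\ell(v,z)|\le\eta/4.\tag{5}$$

The first conclusion follows from (T2) and Lemma 5(ii).

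For the second, condition on $G$, $z$, $u+v$ and $\omega$. Then $u$ and $v$ have the same law, generated by independent cluster orientations. When $Y\le K$, the squared influences of these orientations on $\bar N_\ell(u,z)$ sum to at most

$$n^{-2}\sum_C\Big(\sum_{i\in C}\Lambda_i\Big)^2\le n^{-2}\max_C|C|\sum_i\Lambda_i^2\le\Gamma\sqrt{K/n}.$$

McDiarmid's inequality proves (5).

Now take independent samples $x^0,x^1,x,x'$, and assume (5) for every triple. Suppose $f(x^1)\le\eta$ and $f(x)\le3\eta$. The triple $(x^0,x,x^1)$ gives $\bar N_\ell(x,x^1)\le5\eta/4$. The triple $(x,x^1,x^0)$ then gives $f(x)\le5\eta/4$, so $x\notin\partial\mathcal P$. Hence $\mu(f\le\eta)\,\mu(\partial\mathcal P)$ has negligible mean, which yields (P1).

If $x,x'\in\mathcal P$, the triple $(x^0,x,x')$ gives $\bar N_\ell(x,x')\le3\eta$. Thus $Y(x,x')\le K$, which yields (P2). □

### 4.3 Soft clamping preserves a phase

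We interpolate between clamping $F$ and clamping every variable. Given a configuration $X$ and independent uniforms $V_i\in[0,1]$, define

$$y_i(t)=2(2X_i-1)\log\big(V_ie^{t/2}+(1-V_i)e^{-t/2}\big).$$

Direct calculation gives three properties:

- $y_i(0)=0$ and $|\dot y_i|\le1$.
- For $t>0$, the density $p_t(y_i\mid X_i)$ is $e^{(2X_i-1)y_i/2}/(4\sinh(t/2))$ on $[-t,t]$.
- The sign of $y_i(t)$ differs from $2X_i-1$ with probability $1/(1+e^{t/2})$.

Let $O=(X_F,y(t))$. If $X\sim\mu$, its posterior $\mu_O$ is the attractive model with $F$ clamped and $y(t)$ added to the fields. If $X\sim\nu=\mu(\cdot\mid\mathcal P)$, its posterior is $\nu_O=\mu_O(\cdot\mid\mathcal P)$.

**Lemma 11.** *Suppose $(G,x^0)$ defines a phase and $X\sim\nu$. For each $t>0$, except with negligible probability, $O$ is "good" in the following sense, with all bounds uniform in $t$.*

*(i) $\mu_O(\mathcal P)\ge e^{-\sqrt n}$, and $\mu_O(\partial\mathcal P)/\mu_O(\mathcal P)$ is negligible.*

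*(ii) For two independent samples from $\nu_O$, except with negligible probability, all clusters have size at most $\gamma n$ and $N_{\ell'}\le4\eta$ for some $\ell'\le\ell_1$.*

The proof is in the Appendix.

### 4.4 The Bethe approximation is nearly exact on a phase

First we show that marginals are nearly stationary for $\mathcal G$ when the neighbors of a variable are nearly independent given that variable.

**Lemma 12.** *Consider an attractive model with all $W_{ij}\le2B$, and a variable $i$ with neighbor set $\mathcal N$. Take any law, with means $q$, under which $X_i$ has the model's conditional distribution given $X_{\mathcal N}$. For $b\in\{0,1\}$, let $\delta_b$ be the total variation distance between the law of $X_{\mathcal N}$ given $X_i=b$ and the product of its marginals. Then $|\partial_i\mathcal G(q)|\le A_1^{|\mathcal N|}\delta_b$, where $A_1$ depends only on $B$.*

*Proof.* Flipping all variables preserves $W$ and negates $\partial_i\mathcal G$, so we may take $b=0$. Let $\mathbb E^b$ denote expectation given $X_i=b$. Put $p_j=\mathbb E^0X_j$ and $\Psi=\exp\sum_{j\in\mathcal N}W_{ij}X_j$. Then

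$$\log\frac{q_i}{1-q_i}=\tilde\theta_i+\log\mathbb E^0\Psi,\qquad\mathbb E^1X_j=\frac{\mathbb E^0[X_j\Psi]}{\mathbb E^0\Psi}.$$

For a product law, the right sides equal $\tilde\theta_i+\sum_j\log(1+\alpha_jp_j)$ and $T_j(p_j)$. Since $1\le\Psi\le e^{2B|\mathcal N|}$, in general they differ from these values by at most $2e^{2B|\mathcal N|}\delta_0$.

We have $q_j=(1-q_i)p_j+q_i\mathbb E^1X_j$, and the map $z\mapsto(1-q_i)z+q_iT_j(z)$ has slope at least $e^{-2B}$. So the number $z_j$ in (1) is within $2e^{2B(|\mathcal N|+1)}\delta_0$ of $p_j$. Substitute into (1). □

*Proof of Theorem 8.* By Lemma 10, the expectation in the theorem is at most

$$\delta/2+o(1)+\mathbb E\big[\mathbf 1_{\rm phase}\,\mathbb E_{X\sim\nu}(1-\rho(X))\big].\tag{6}$$

Fix a phase and draw $X\sim\nu$. Let $q(t)$ be the means of $\nu_O$. Let $\mathcal G_t$ be the Bethe function of the clamped model with added fields $y(t)$. Define

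$$\Delta(t)=\log\sum_{x\in\mathcal P,\ x_F=X_F}w(x)e^{y(t)\cdot x}\;-\;\mathcal G_t(q(t)).$$

Since $\log Z_B|_{X_F}\ge\mathcal G_0(q(0))$, we have $\rho(X)\ge\mu(\mathcal P\mid X_F)e^{-\Delta(0)}$. Therefore

$$1-\rho(X)\le\big(1-\mu(\mathcal P\mid X_F)\big)+\Delta(0)_+.\tag{7}$$

**Step 1: The random clamps identify the phase.** Draw $x\sim\mu$ and $x'\sim\mu(\cdot\mid x_F)$. Transform $x$ into $x'$ by swapping clusters in order of their least vertices. By Lemma 4, each intermediate configuration has law $\mu$. By (4), leaving $\mathcal P$ requires a cluster larger than $\gamma n$ or a visit to $\partial\mathcal P$. So (2) and (P1) give, on averaging also over $F$,

$$\mathbb E_{X\sim\nu}\big[1-\mu(\mathcal P\mid X_F)\big]\le\frac1{2am\gamma^2}+o(1).\tag{8}$$

For the remaining steps, fix the $m$ random vertices.

**Step 2: The end of the interpolation.** Let $T=\log^2n$. The entropy of $\nu_O$ is at most $\sum_iH(q_i)$. Choosing product laws $\tau$ in $\mathcal G_T$ therefore gives

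$$\Delta(T)\le\sum_{ij\in G}W_{ij}\operatorname{Cov}_{\nu_O}(X_i,X_j)\le2B\log n\sum_i\min(q_i,1-q_i).$$

The posterior predicts $X_i$ at least as well as the sign of $y_i$ does. So $\mathbb E\min(q_i,1-q_i)\le e^{-T/2}$, and $\mathbb E\Delta(T)_+=o(1)$.

**Step 3: The derivative.** The explicit derivatives in $y$ of the two terms of $\Delta$ cancel. Since $|\dot y_k|\le1$,

$$|\dot\Delta|\le\sum_{i\notin F}|\partial_i\mathcal G_t(q)|\sum_k|\operatorname{Cov}_{\nu_O}(X_i,X_k)|.\tag{9}$$

A coordinate with $q_i\in\{0,1\}$ is constant in $t$ and is omitted. By (1) and the bound $|\operatorname{Cov}(X_i,X_k)|\le q_i(1-q_i)$, the right side of (9) is always $O(n^2\log^2n)$ for $t\le T$. We may therefore assume that $O$ is good.

By Lemma 4, (4) and Lemma 11, swapping the cluster of a given vertex changes the law of a pair from $\nu_O$ negligibly in total variation. Swapping $C(i)$ negates $(x_i-x_i')(x_k-x_k')$ unless $k\in C(i)$. Hence, up to a negligible error,

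$$\sum_k|\operatorname{Cov}_{\nu_O}(X_i,X_k)|\le\mathbb E\big[\mathbf 1\{i\in\mathcal D\}\,|C(i)|\big].\tag{10}$$

Let $\mathcal N_i$ be the set of unclamped neighbors of $i$, and let $b$ be the likelier value of $X_i$. Condition on $x_i=x_i'=b$, which has probability at least $1/4$.

For $j\in\mathcal N_i$, replacing $x_j$ by $x'_j$ makes it independent of the other coordinates in $\mathcal N_i$. On $\mathcal N_i$, this replacement agrees with swapping $C(j)$, unless $C(j)$ contains another member of $\mathcal N_i$. In that case there is a cycle through $i$ that avoids $F$, so $|C(j)|\ge L$. Telescoping over $j$ shows that, up to a negligible error,

$$\delta_b\le4\,\mathbb E\,\kappa_i,\qquad\kappa_i=\mathbf 1\{i\notin\mathcal D\}\sum_{j\ne l\in\mathcal N_i}\mathbf 1\{l\in C(j),\ |C(j)|\ge L\}.\tag{11}$$

To apply Lemma 12, resample $X_i$ from its conditional law under $\mu_O$. By (4), this changes $\nu_O$ by at most $\nu_O(\partial\mathcal P)$ in total variation, which is negligible. The new mean of $X_i$ is at distance $e^{-O(\log^2n)}$ or more from $0$ and $1$. So both $\delta_b$ and the expression (1) change negligibly.

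Take four independent samples $x^1,\dots,x^4$ from $\nu_O$. Use unprimed cluster notation for $(x^1,x^2)$ and primed notation for $(x^3,x^4)$. Let $\mathcal E$ be the event that each pair has $N_{\ell'}\le4\eta$ for some $\ell'\le\ell_1$. As $A_1^{|\mathcal N_i|}$ is polynomially bounded, (9)–(11) and Lemma 11(ii) give, up to a negligible error,

$$|\dot\Delta|\le4\,\mathbb E_{\nu_O^{\otimes4}}\,\Xi,\qquad\Xi=\mathbf 1_{\mathcal E}\sum_{i\in\mathcal D'}A_1^{|\mathcal N_i|}\,\kappa_i\,|C'(i)|.\tag{12}$$

**Step 4: A tolerant measure.** We want to average (12) over $G$, but the set $\mathcal P=\mathcal P_G$ depends on $G$. To handle this, define for every graph

$$\zeta_G=\max_{A\subseteq G}\ e^{-|A|}\,\mu_{G,O}(\mathcal P_{G-A}).$$

Let $\mathbb Q_t$ have density

$$\mu_G(x^0)\,\mu_G(X)\,p_t(y\mid X)\,\mathbf 1\{X\in\mathcal P_G\}\prod_{s=1}^4\frac{\mu_{G,O}(x^s)\,\mathbf 1\{x^s\in\mathcal P_G\}}{\zeta_G}.$$

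Its mass is at most one, because $\zeta_G\ge\mu_{G,O}(\mathcal P_G)$.

Delete an edge $e$ with no end in $F$. It lies on no cycle of length at most $L$, so $F$ is unchanged. Also $\mathcal P_G\subseteq\mathcal P_{G-e}$ and $\zeta_{G-e}\le e^{B+1}\zeta_G$. Each of the six $\mu$ factors changes by a factor of at most $e^B$. Thus $\mathbb Q_t$ is tolerant.

For a phase and a good $O$, we have $\zeta_G\le2\mu_O(\mathcal P)$. Indeed, if $|A|\le\sqrt n$ then $\mathcal P_{G-A}\subseteq\mathcal P\cup\partial\mathcal P$ by (T1). If $|A|>\sqrt n$ then $e^{-|A|}\le\mu_O(\mathcal P)$. So (12) gives, up to a negligible error,

$$\mathbb E\big[\mathbf 1_{\rm phase}\,\mathbb E_{X\sim\nu}|\dot\Delta(t)|\big]\le\frac{64}a\,\mathbb Q_t[\Xi].\tag{13}$$

**Step 5: Long cycles contribute little.** In $\Xi$, sum over $i$ and the possible sets $\mathcal N_i=\mathcal N$, and apply (3) to the edges from $i$ to $\mathcal N$.

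This deletion preserves $\mathcal E$. It leaves $\omega$ unchanged, since $\kappa_i\ne0$ requires $i\notin\mathcal D$. The old value of $|C'(i)|$ is at most $2\sum_{u\in\mathcal N}|C'(u)|$, computed after the deletion.

Each set $\mathcal N$ receives weight $(A_1\lambda/n)^{|\mathcal N|}$. Summing over its members other than $j,l,u$ costs a factor of at most $e^{A_1\lambda}$. For each $j$, there are at most $|C(j)|^2/L$ choices of $l$. Separating the cases $u\notin\{j,l\}$ and $u\in\{j,l\}$, we obtain

$$\mathbb Q_t[\Xi]\le\frac{O(1)}L\,\mathbb Q_t\bigg[\mathbf 1_{\mathcal E}\frac{|\mathcal D'|}n\bigg(\frac1{n^2}\sum_{j,u}|C(j)|^2|C'(u)|+\frac1n\sum_j|C(j)|^2|C'(j)|\bigg)\bigg].$$

On $\mathcal E$, the expression in round brackets has bounded second moment, by Lemma 5(i) and Hölder's inequality.

Under $\mathbb Q_t$, each $(x^s,y)$ has law dominated by that of a sample from $\mu$ together with its observation. Comparing $x^3$ and $x^4$ with the signs of $y$ gives

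$$\mathbb Q_t[(|\mathcal D'|/n)^2]\le\mathbb Q_t[|\mathcal D'|/n]\le2e^{-t/2}.$$

By Cauchy–Schwarz, $\mathbb Q_t[\Xi]=O(e^{-t/4}/L)$, with a constant independent of $L$ and $m$.

Integrating (13) over $[0,T]$ and using Step 2 gives

$$\mathbb E\big[\mathbf 1_{\rm phase}\,\mathbb E_{X\sim\nu}\,\Delta(0)_+\big]=O(1/L)+o(1).$$

Together with (6)–(8), this proves Theorem 8, and hence Theorem 3(a). □

## 5 Consequences for Inference

We give two settings in which clamping recovers almost all of $Z$. The first allows every temperature and average degree.

**Corollary 13.** *Fix $d,B,\epsilon$ and $0<h_0\le1$. In a sparse attractive ensemble, add one independent number $h$, uniform on $[0,h_0]$, to all fields. There are constants $L,m,k$ such that, for large $n$, with probability at least $1-\epsilon$ the set $F=F(L,m)$ satisfies*

$$|F|\le k,\qquad(1-\epsilon)Z\le Z_B^F\le Z.$$

*Proof.* The derivative of $\mathbb E_\mu S$ in $h$ is $\operatorname{Var}_\mu S$. So the average of this variance over $h$ is at most $n/h_0$. Chebyshev's inequality gives $\mathbb E(1-M_r)\le4/(h_0r^2)$. Apply Theorem 3(a) for each $h$, with $B+1$ in place of $B$. □

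The second needs no shift, and includes the case of two equally weighted phases.

**Corollary 14.** *On $G(n,d/n)$, let $\phi_{ij}=J_{ij}\mathbf 1\{x_i=x_j\}$, with fixed $J_{ij}\in[J_0,B]$, $J_0>0$, and fixed fields in $[-B,B]$. If the constant $d$ is large enough in terms of $J_0$ and $B$, the conclusion of Corollary 13 holds with $h=0$.*

*Proof.* A set of size $s\in[d^{-10}n,n/2]$ has fewer than $ds/4$ outgoing edges with probability at most $e^{-ds/16}$. There are at most $(ed^{10})^s$ such sets. So with probability $1-o(1)$, no such set has so few outgoing edges, and also $\sum_v\deg(v)^2\le2d^2n$.

A configuration whose minority set has such a size $s$ then has weight at most $e^{Bs-J_0ds/4}$ times that of a constant configuration. Summing over $s$, all but $o(1)$ of the mass lies in the two Hamming balls of radius $d^{-10}n$ about the constant configurations.

Two points in the same ball $\mathcal K$ have $\bar N_1\le2d^{-4}\le\eta$, by Cauchy–Schwarz. Hence $\big(\mathbb E_\mu[\mathbf 1_{\mathcal K}(1-\rho)]\big)^2$ is at most the expectation in Theorem 8, conditional on $G$ and $F$. Take $\ell=1$ and $\delta$ small there. □

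**Corollary 15.** *Given an attractive model with bounded potentials and a set $F$ with $Z_B^F\ge(1-\epsilon)Z$, the following take time $2^{|F|}\mathrm{poly}(n,1/\epsilon)$:*

- *deterministic approximation of $Z$ to relative error $O(\epsilon)$;*
- *deterministic approximation of every singleton marginal to additive error $O(\epsilon)$;*
- *sampling within total variation distance $O(\epsilon)$ of $\mu$.*

*Proof.* The first claim is (F3).

For the second, (F1) gives $Z_B^{F\cup\{i\}}\ge(1-\epsilon)Z$. By (F2), each term of that sum is at most its true value. So the normalized terms are within $\epsilon$ in total variation of the true law on $F\cup\{i\}$.

For the third, draw $x_F$ in proportion to $Z_B|_{x_F}$. Then draw each remaining variable in turn, in proportion to its two clamped Bethe values. By (F1) the product of probabilities telescopes, so $x$ is output with probability at most $w(x)/Z_B^F\le\mu(x)/(1-\epsilon)$. This gives distance at most $\epsilon$. Computing each logarithm to accuracy $\epsilon/n$ adds $O(\epsilon)$. □

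## 6 Discussion

The proof separates two jobs that clamping does. A few random variables tell the phases apart, so that each phase gets its own Bethe optimum. The variables on short cycles remove the error within a phase. By Theorem 3, in a homogeneous ensemble this simple choice, which ignores the potentials, matches any bounded choice of variables to within $\epsilon$, at the cost of a larger constant.

The results have limits. The constants are very large, so Corollaries 13–15 give polynomial time only at fixed accuracy and failure probability. Potentials must be bounded, and the fields may not be chosen after seeing the graph. For unshifted models outside Corollary 14, Theorem 3 reduces the question to the law of $S$ but does not compute that law. In particular, we expect $M_r\to0$ at a continuous phase transition, but have not proved this. How many clamps are needed there remains open.

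# Appendix

## 7 Proofs of Earlier Results

### 7.1 Proof of Lemma 5

Let $\mathcal E=\{N_\ell\le4\eta\}$, so that $\lambda N_\ell\le1/2$ on $\mathcal E$. This event is preserved by deleting edges.

Consider lists of vertex-disjoint directed paths in $\omega$, with prescribed numbers $s_1,s_2,\dots$ of vertices. Each path is either *free* or *attached*. An attached path has its first vertex joined by an edge of $\omega$ to a prescribed position on an earlier path. We allow an attached path to be empty, in which case it only records that position.

Cut each path into blocks of $\ell+1$ vertices, followed by at most $\ell$ single vertices. Let $A$ contain the edges that join consecutive pieces, together with the attaching edges. Then $|A|$ is the number of pieces minus the number of free paths.

Apply (3) to each possible vertex sequence and sum. After the deletion, each block has at most $n/(2\lambda)$ placements on $\mathcal E$, and each single vertex has at most $n$. So the expected number of such lists on $\mathcal E$ is at most

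$$n^{\#\text{free}}\prod_ju(s_j),\qquad u(s)=\lambda^\ell\,2^{-\lfloor s/(\ell+1)\rfloor}.\tag{14}$$

(i) Encode a vertex $i$ and $p$ vertices of $C(i)$ as follows. Start with the free path $\{i\}$. Join each target in turn to the current union by a shortest path. There are at most $1+\sum_js_j$ positions for each attachment. By (14), the quantity in (i) is at most

$$u(1)\sum_{s_1,\dots,s_p\ge0}\Big(1+\sum_js_j\Big)^p\prod_ju(s_j)<\infty.$$

(ii) By (14), the event that $\mathcal E$ holds and $\omega$ has a path with at least $n^{1/4}$ vertices has negligible measure. Exclude it, and put $p=\lfloor n^{1/4}\rfloor$.

The number $(nY)^p$ counts lists of $p$ ordered connected pairs. Process the pairs in order, choosing a path for each. If this path avoids the current union, record it as a free path. Otherwise, record the part before its first visit to the union and the part after its last visit as two attached paths.

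The union never exceeds $\sqrt n$ vertices, so two attachments have at most $n$ choices of positions. Put $U=\sum_{s\ge0}u(s)$. By (14), the restricted mean of $(nY)^p$ is at most $(nU+nU^2)^p$. Take $K=2(U+U^2)$. Markov's inequality gives the negligible bound $2^{-p}$. □

### 7.2 Proof of Lemma 11

Let $\mathbb P_t$ be the law obtained by observing a sample from $\mu$ and then drawing $x,x'$ independently from $\mu_O$. Lemma 4 applies given $O$. Each of $(x,O)$ and $(x',O)$ is distributed as a sample from $\mu$ with its observation.

**Clusters are sublinear.** Let $c_0>0$ be small, and put $t_0=n^{c_0-1/2}$.

First suppose $t\ge t_0$. The sign of $y_i$ has mean $(2X_i-1)\tanh(t/4)$. By Hoeffding's inequality, these signs estimate $S$ to within $\frac12n^{1-c_0/2}$, except with negligible probability. So $|S-S'|\le n^{1-c_0/2}$, except with negligible probability. Given the clusters, $|S-S'|$ is at least the largest cluster size in $\mathcal D$ with probability at least $1/2$. Hence a cluster larger than $n^{1-c_0/2}$ has negligible probability.

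Now suppose $t\le t_0$. For any bits $b,b',b''$,

$$\int\frac{p_t(y\mid b)\,p_t(y\mid b')}{p_t(y\mid b'')}\,dy\le\frac{1+2\cosh t}3\le e^{t^2}.$$

By convexity of $z\mapsto1/z$, the density of $(x,x')$ with respect to $\mu^{\otimes2}$ is at most $e^{nt^2}/\mu(x_F)$. Typicality gives $\mu(x_F)\ge e^{-O(\log^2n)}$. For small enough $c_0$, (P2) therefore remains valid under $\mathbb P_t$.

In both cases,

$$\mathbb P_t\big(x,x'\in\mathcal P,\ \max_C|C|>n^{1-c_0/2}\big)\text{ is negligible.}\tag{15}$$

Let $(\tilde x,\tilde x')$ be obtained by redrawing all cluster orientations. Perform the required swaps one at a time. Every intermediate configuration has law $\mu$, so (4), (P1) and (15) show that

$$\mathbb P_t\big((x,x')\in\mathcal P^2,\ (\tilde x,\tilde x')\notin\mathcal P^2\big)\text{ is negligible.}\tag{16}$$

**Long paths remain rare.** Take $c_1>0$ much smaller than $c_0$ and than the exponents in (P2) and (16). Put $s=n^{1/2+c_1}$.

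For independent samples from $\mu$, Lemma 4 and Hoeffding's inequality give

$$\mathbb P(Y\le K,\ |S-S'|>s)\le2e^{-s^2/(2Kn)}.$$

Let $s_0$ be a median of $S$ under $\nu$. Using (P2) and $\mu(\mathcal P)\ge a$, we obtain $\mu(\mathcal P,\ |S-s_0|>s)\le\exp(-n^{2c_1}/(3K))$. Both marginals of $\mathbb P_t$ are $\mu$, so

$$\mathbb P_t\big(x,x'\in\mathcal P,\ |S-S'|>2s\big)\le2\exp\big(-n^{2c_1}/(3K)\big).\tag{17}$$

We now use a grouping argument of Montgomery-Smith (1990). Put $j=\lceil n^{2c_1}/(20K)\rceil$ and $z=5s/j$. Let $\mathcal H$ be the event that there are $j$ disjoint groups of clusters in $\mathcal D$, each with $\sum|C|^2\ge z^2$.

By the Paley–Zygmund inequality, the signed sum over one such group is at least $z/2$ with probability at least $3/32$. So on $\mathcal H$, the redrawn pair has $|\tilde S-\tilde S'|>2s$ with conditional probability at least

$$\tfrac12(3/32)^j\ge\exp\big(-n^{2c_1}/(6K)\big).$$

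Comparing this with (16) and (17) shows that $\mathbb P_t(\mathcal H,\ x,x'\in\mathcal P)$ is negligible.

Outside $\mathcal H$, fewer than $j$ clusters have size at least $z$. By (15) we may assume that they cover $o(n)$ vertices. Grouping the other clusters in $\mathcal D$ greedily shows that they satisfy $\sum|C|^2\le2jz^2\le1000Kn$. Now (T3) gives $\sum_{\ell'\le\ell_1}N_{\ell'}\le1000K+1$, so some $N_{\ell'}\le\eta$.

**Passing to $\nu$.** When $X\sim\nu$, the law of $O$ has density at most $\mu_O(\mathcal P)/a$ with respect to its law under $\mathbb P_t$. Hence $\mu_O(\mathcal P)<e^{-\sqrt n}$ has probability at most $e^{-\sqrt n}/a$. Also, $\mu_O(\partial\mathcal P)/\mu_O(\mathcal P)$ has mean at most $\mu(\partial\mathcal P)/a$. This proves (i).

Let $\mathcal B$ be the event that $x,x'\in\mathcal P$ and a conclusion of (ii) fails. We have shown that $\mathbb P_t(\mathcal B)$ is negligible. Moreover,

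$$\mu_O(\mathcal P)\,\nu_O^{\otimes2}(\mathcal B)=\frac{\mu_O^{\otimes2}(\mathcal B)}{\mu_O(\mathcal P)}\le\sqrt{\mu_O^{\otimes2}(\mathcal B)}.$$

So for $X\sim\nu$, the mean of $\nu_O^{\otimes2}(\mathcal B)$ is at most $\sqrt{\mathbb P_t(\mathcal B)}/a$, which is negligible. This proves (ii). □
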